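# A Global Error Estimate for Policy Iteration in Stochastic Control with Strongly Convex Cost on Path Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper studies policy iteration for the control of the drift of a Brownian motion. The running cost is nonnegative and $\kappa$-strongly convex in the control, the terminal cost is bounded below, and both may depend on the whole path. It is shown that one exact step reduces a uniform optimality gap $\kappa m$ to at most $\kappa(m-1+e^{-m})$. Hence $m+\log_2\log_2(1/\eta)+O(1)$ steps give accuracy $\kappa\eta$, whatever the dimension, the horizon and the regularity of the data. The leading term is optimal up to a factor of two. The same recursion holds for Markov decision processes with nonnegative costs and a relative entropy penalty, where it cannot be improved. For unconstrained relative entropy control with a digital payoff and large risk aversion $\gamma$, the number of steps from the zero control is asymptotic to $\gamma/\log\gamma$. Finally, we consider smooth finite-horizon problems with additive noise of size $\varepsilon$ and a strongly convex control cost with bounded Hessian. There the plain iteration can need $c\,\varepsilon^{-2}/\log(1/\varepsilon)$ steps, while a continuation in the noise needs only $O(\log^2(1/\varepsilon))$.

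**Keywords:** stochastic control; relative entropy; policy iteration; Newton's method; small noise

## 1. Introduction

Many problems in risk-sensitive control, statistical physics and finance lead to the value

$$V=\inf_u E^u\Big[F+\int_0^\tau \ell(t,u_t)\,dt\Big],\qquad dW_t=u_t\,dt+dW^u_t, \tag{1}$$

where $W^u$ is a Brownian motion under the controlled measure and $F$ is a functional of the path. For $\ell(u)=|u|^2/(2\gamma)$, problem (1) is a relative entropy minimization, and $V=-\gamma^{-1}\log E[e^{-\gamma F}]$ [1]. Its optimal control gives the zero-variance sampler in rare event simulation [2]. If $u$ is restricted to the directions that cannot be hedged, (1) is the dual problem of exponential utility indifference pricing [3,4], and in general no closed formula is available.

For small $\gamma$, the value has a mean-variance expansion [3,4], and a convergent power series under a smallness condition [5]. Kannari, Naito and Yamada [6] studied $F=f(X_T)$ for a diffusion with noise of size $\varepsilon$. They showed how the error of the expansion depends on $\gamma$, on $\varepsilon$ and on the regularity of $f$, and they proposed rare event simulation as a further application. In that application $\gamma$ is of order $\varepsilon^{-2}$, which lies outside the range of the expansion. However, the control used in their proof is, in feedback form, the first step of Howard's policy iteration [7] from the zero control. This step can be repeated, at the price of one linear problem each time. The question is how many repetitions are needed when no parameter is small.

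Policy iteration is a form of Newton's method [8]. For controlled diffusions, a geometric rate is proved in [9] and superlinear convergence in [10]. Entropy-regularized problems are treated in [11–13], where [13] includes a super-exponential rate; see also the recent papers [14,15]. For regularized Markov decision processes (MDPs), ref. [16] gives a linear rate governed by the discount factor and a local quadratic rate. In the quantitative results known to us, the constants depend on the horizon or the discount factor, or on norms of the coefficients. For undiscounted MDPs without regularization, the number of steps can be exponential in the number of states [17].

In this paper, we prove that strong convexity of the cost removes these dependences. Measured in units of the convexity constant, the uniform optimality gap is dominated from the first step by

$$m\longmapsto\Phi(m):=m-1+e^{-m}, \tag{2}$$

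which is Newton's iteration for the scalar equation $e^m=1$. To our knowledge, this is the first global rate for policy iteration in such problems that depends on nothing but the normalized initial gap. We also prove lower bounds, and we show that for a class of smooth small noise problems a continuation method reduces the number of steps to $O(\log^2(1/\varepsilon))$.

The exponential test function in our proof is a standard tool for quadratic backward equations [18]. A count that is linear in a supremum-norm distance is known for the box-constrained Newton method in matrix scaling [19]. That method restricts the size of each step, whereas our iteration is undamped. The analysis of the continuation uses an entropy argument of Chaintron and Daudin [20]; see also [21].

Section 2 contains the upper bounds and their proofs. Section 3 gives examples with lower bounds, and Section 4 concludes.

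## 2. Global Error Estimate and Continuation for Policy Iteration

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $W$ be a $d$-dimensional Brownian motion with the martingale representation property, as on Wiener space. Let $\tau$ be an a.s. finite stopping time. All processes are considered on $[0,\tau]$, and inequalities between continuous processes are meant for all times, a.s. We assume the following.

- The terminal cost $F$ is $\mathcal F_\tau$-measurable and bounded below.
- The running cost $\ell(t,\omega,\cdot):\mathbb R^d\to[0,\infty]$ is proper and lower semicontinuous, and its epigraph is progressively measurable.
- There is a constant $\kappa>0$ such that $\ell(t,\omega,\cdot)-\frac\kappa2|\cdot|^2$ is convex.

The value $\infty$ allows convex constraints. We write $\ell(u)$ for $\ell(t,\omega,u_t)$.

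A progressively measurable process $u$ is *admissible* if $\int_0^\tau|u|^2dt<\infty$ a.s., if

$$d\mathbb Q^u=\exp\Big(\int_0^\tau u\cdot dW-\frac12\int_0^\tau|u|^2dt\Big)d\mathbb P$$

is a probability measure, and if the cost in (1) is finite. We write $E^u_t$ for the conditional expectation under $\mathbb Q^u$ given $\mathcal F_t$. The cost-to-go is

$$Y^u_t=E^u_t\Big[F+\int_t^\tau\ell(u)\,ds\Big].$$

The representation property is preserved under $\mathbb Q^u$. Thus $Y^u$ is continuous, and there is a process $Z^u$ with

$$dY^u_t=-\big(\ell(u)+u\cdot Z^u\big)dt+Z^u\cdot dW_t,\qquad Y^u_\tau=F. \tag{3}$$

The *improvement* of $u$ is

$$u^+_t=\operatorname*{arg\,min}_{a\in\mathbb R^d}\{\ell(t,a)+a\cdot Z^u_t\}. \tag{4}$$

Policy iteration starts from an admissible $u^0$ and sets $u^{k+1}=(u^k)^+$. We write $Y^k=Y^{u^k}$ and define the normalized uniform gap

$$m_k=\kappa^{-1}\sup_{v\text{ admissible}}\ \operatorname*{ess\,sup}\ \sup_t\,(Y^k_t-Y^v_t).$$

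In particular, $0\le Y^k_0-V\le\kappa m_k$. Our main result is the following.

**Theorem 1.** *If $u$ is admissible, then $u^+$ is admissible and $Y^{u^+}\le Y^u$. Moreover, for every admissible $v$ and every $m\ge0$,*

$$Y^u-Y^v\le\kappa m\quad\Longrightarrow\quad Y^{u^+}-Y^v\le\kappa\,\Phi(m). \tag{5}$$

*Consequently, if $m_0<\infty$, then for all $k,j\ge0$,*

$$m_{k+1}\le\Phi(m_k)\le\tfrac12m_k^2,\qquad m_{\lceil m_0\rceil+j}\le2\cdot2^{-2^j}. \tag{6}$$

**Remark 1.** The theorem gives a stopping rule. Suppose that $m_k<\infty$ and $Y^k-Y^{k+1}\le\kappa\delta$ with $\delta<1$. Then $m_k\le\Phi(m_k)+\delta$, so $m_k\le-\log(1-\delta)$.

**Remark 2.** Entropy-regularized relaxed control of the drift is a special case. Let an action $a$ have drift $\beta(t,a)$ with $|\beta|\le B$ and finite cost $r(t,a)\ge0$. Let $\mu$ be the reference probability and $\lambda$ the temperature. The concave function

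$$H(z)=-\lambda\log\int e^{-(r+\beta\cdot z)/\lambda}d\mu$$

has a $B^2/\lambda$-Lipschitz gradient. Hence $\ell(u)=\sup_z\{H(z)-u\cdot z\}$ satisfies our assumptions with $\kappa=\lambda/B^2$. On Gibbs policies, (4) is the usual update.

**Proof of Theorem 1.** After adding a constant to $F$ and dividing the costs by $\kappa$, we may assume that $F\ge0$ and $\kappa=1$. Write $Y=Y^u$ and $Z=Z^u$. By (4) and strong convexity, for every $a$,

$$\ell(a)+a\cdot Z\ge\ell(u^+)+u^+\cdot Z+\tfrac12|a-u^+|^2. \tag{7}$$

Completing the square gives, for all $a$ and $z$,

$$\ell(a)-\ell(u^+)+(a-u^+)\cdot z\ge-\tfrac12|Z-z|^2. \tag{8}$$

*Step 1: admissibility.* Define the residual $\rho=\ell(u)-\ell(u^+)+(u-u^+)\cdot Z$. By (7) and $\ell\ge0$,

$$\tfrac12|u-u^+|^2\le\rho\le\ell(u)+|u-u^+||Z|.$$

Hence $|u-u^+|^2\le4\ell(u)+4|Z|^2$, which is a.s. integrable on $[0,\tau]$. By (3),

$$R_t:=Y_t+\int_0^t(\ell(u^+)+\rho)\,ds=Y_0+\int_0^tZ\cdot(dW-u^+ds).$$

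Let $\theta_n$ be the minimum of $\tau$ and the first time at which $\int_0^t(|Z|^2+|u-u^+|^2)ds$ reaches $n$. Let $\mathbb Q_n$ be obtained from $\mathbb Q^u$ by adding the drift $u^+-u$ up to time $\theta_n$. It is a probability measure by Novikov's criterion, and $R$ stopped at $\theta_n$ is an $L^2$-bounded $\mathbb Q_n$-martingale. Since $Y\ge0$, the relative entropy satisfies

$$\mathrm{KL}(\mathbb Q_n|\mathbb Q^u)=\tfrac12E^{\mathbb Q_n}\int_0^{\theta_n}|u^+-u|^2ds\le E^{\mathbb Q_n}[R_{\theta_n}]=Y_0.$$

The densities $d\mathbb Q_n/d\mathbb Q^u$ are therefore uniformly integrable. Almost surely, $\theta_n=\tau$ for large $n$, so $\mathbb Q^{u^+}$ is a probability measure. Under it, $R$ is a nonnegative local martingale, hence a supermartingale. Thus $u^+$ is admissible and

$$Y_t-Y^{u^+}_t\ge E^{u^+}_t\int_t^\tau\rho\,ds\ge0. \tag{9}$$

*Step 2: a lower bound for the residual.* Let $G=Y-Y^v\le m$ and $\zeta=Z-Z^v$. By (3),

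$$dG=\big[-\rho+\ell(v)-\ell(u^+)+(v-u^+)\cdot Z^v\big]dt+\zeta\cdot dW^{u^+}.$$

By (8), the drift is at least $-\rho-\frac12|\zeta|^2$. Put

$$\chi(x)=e^{-m}(e^x-1). \tag{10}$$

On $(-\infty,m]$ we have $|\chi|\le1$ and $0<\chi'=\chi''\le1$. By Itô's formula, the drift of $\chi(G)$ is at least

$$\chi'(G)\big(-\rho-\tfrac12|\zeta|^2\big)+\tfrac12\chi''(G)|\zeta|^2\ge-\rho.$$

Hence $\chi(G_t)+\int_0^t\rho\,ds$ is a local $\mathbb Q^{u^+}$-submartingale. It is dominated by $1+\int_0^\tau\rho\,ds$, which is integrable by (9). Since $G_\tau=0$, we obtain

$$\chi(G_t)\le E^{u^+}_t\int_t^\tau\rho\,ds\le Y_t-Y^{u^+}_t.$$

The function $x-\chi(x)$ is nondecreasing on $(-\infty,m]$. Therefore

$$Y^{u^+}-Y^v\le G-\chi(G)\le m-\chi(m)=\Phi(m),$$

which is (5).

*Step 3: the scalar recursion.* Taking the supremum over $v$ gives $m_{k+1}\le\Phi(m_k)$. On $[0,\infty)$, the function $\Phi$ is increasing and $\Phi(m)\le\min(m,m^2/2)$.

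Let $a_i=\Phi^i(m_0)$ be the iterates and let $k=\lceil m_0\rceil$. Suppose that $a_k>1$. Then every earlier decrement exceeds $1/2$, so $a_{k-i}>1+i/2$. It follows that

$$a_k=m_0-k+\sum_{i<k}e^{-a_i}<\sum_{i\ge1}e^{-1-i/2}<1,$$

a contradiction. Hence $m_k\le1$, and iterating $m/2\mapsto(m/2)^2$ proves (6). $\square$

**Remark 3.** Since $v$ is arbitrary in (5), the estimate can be localized, even when $m_0=\infty$. For admissible $v$ and $M>0$ with $\kappa M\ge Y^0_0-Y^v_0$,

$$Y^k_0\le Y^v_0+\kappa\Phi^k(M)+\kappa M\,\mathbb Q^v\Big(\sup_t(Y^0_t-Y^v_t)\ge\kappa M\Big).$$

Indeed, let $\tilde v$ follow $v$ until the first time $\theta$ at which $Y^0-Y^v$ reaches $\kappa M$, and follow $u^0$ afterwards. Then $Y^{\tilde v}_t=Y^v_t+\kappa M\,\mathbb Q^v(\theta<\tau\mid\mathcal F_t)$ before $\theta$, and $Y^{\tilde v}=Y^0$ after $\theta$. Thus $Y^0-Y^{\tilde v}\le\kappa M$, and (5) can be iterated with $\tilde v$.

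**Remark 4.** Small errors in $Z^u$ do not accumulate. Suppose that (4) is applied to $Z^u+\xi$, that the resulting control $u^+$ is admissible, and that $E^{u^+}_t\int_t^\tau|\xi|^2ds\le\kappa^2\delta$ for all $t$. With $\kappa=1$, (8) now gives $\rho\ge-\frac12|\xi|^2$, so the first inequality in (9) remains true. The drift of $G$ is at least $-\rho-|\zeta|^2-|\xi|^2$. Step 2 with $\chi(x)=\frac12e^{-2m}(e^{2x}-1)$ and with $\rho+|\xi|^2$ in place of $\rho$ yields

$$m_{k+1}\le\tfrac12\Phi(2m_k)+\delta.$$

If $m_0<\infty$ and $\delta<1/2$, it follows that $\limsup_k m_k\le-\frac12\log(1-2\delta)$.

We now apply the theorem to the problem of [6]. Let

$$dX_t=b(X_t)dt+\varepsilon\sigma(X_t)dW_t,\qquad X_0=x\in\mathbb R^N,\quad\varepsilon\in(0,1],$$

where $b$ and $\sigma$ are smooth with bounded derivatives and $\sigma$ is bounded. Take $\tau=T$ and $F=f(X_T)$. Let $\ell(t,u)=|u|^2/(2\gamma)$ on a progressively measurable closed convex set $U_t\ni0$, and $\ell=\infty$ outside it. Then $\kappa=1/\gamma$. The choice $U_t=\mathbb R^d$ gives the weak formulation of the problem in [6], and a subspace $U_t$ gives an incomplete market.

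**Corollary 1.** *Let $u^0=0$. For every $\gamma>0$, (6) holds with*

$$m_0\le\begin{cases}\min\{\gamma\operatorname{osc}f,\ \gamma^2(\operatorname{osc}f)^2/8\}&\text{if }f\text{ is bounded and measurable},\\[2pt] C\gamma^2\varepsilon^2\operatorname{Lip}(f)^2&\text{if }f\text{ is Lipschitz and bounded below},\end{cases}$$

*where $C$ depends only on $b$, $\sigma$ and $T$. In particular, for fixed $k$, the error $Y^k_0-V$ is $O(\gamma^{2^{k+1}-1})$ in the first case and $O(\gamma^{2^{k+1}-1}\varepsilon^{2^{k+1}})$ in the second.*

**Proof of Corollary 1.** We have $Y^0_t=E_t[F]$. In the bounded case, $Y^v\ge\inf f$. The Gibbs variational inequality and Hoeffding's lemma also give

$$Y^v_t\ge-\gamma^{-1}\log E_t[e^{-\gamma F}]\ge Y^0_t-\gamma(\operatorname{osc}f)^2/8.$$

In the Lipschitz case, $x\mapsto E[f(X_T)\mid X_t=x]$ is $C\operatorname{Lip}(f)$-Lipschitz, so $|Z^0|\le C\varepsilon\operatorname{Lip}(f)$. Therefore

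$$Y^0_t-Y^v_t=-E^v_t\int_t^T\Big(v\cdot Z^0+\frac{|v|^2}{2\gamma}\Big)ds\le\frac{\gamma T}2\|Z^0\|_\infty^2.$$

Finally, (6) gives $Y^k_0-V\le2\gamma^{-1}(m_0/2)^{2^k}$. $\square$

The same estimate holds in discrete time. Consider an MDP with Borel state and action spaces, a finite cost $c(s,a)\ge0$, a reference policy $\mu(s,da)$ and a sub-probability transition kernel $P(s,a,ds')$. Missing mass means termination, so discounted, finite-horizon and exit problems are all covered.

For a stationary policy $\pi$, let $P^\pi$ be the induced kernel on states, and put

$$c^\pi(s)=\int c(s,a)\,\pi(s,da)+\kappa\,\mathrm{KL}(\pi(s,\cdot)|\mu(s,\cdot)),\qquad Y^\pi=\sum_{n\ge0}(P^\pi)^nc^\pi.$$

Call $\pi$ admissible if $Y^\pi$ is bounded. Soft policy iteration is defined by

$$\pi^+(s,da)\propto e^{-(c+PY^\pi)(s,a)/\kappa}\mu(s,da).$$

**Theorem 2.** *All assertions of Theorem 1 hold for soft policy iteration, with inequalities and suprema taken over all states.*

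**Proof of Theorem 2.** Let $\kappa=1$ and $\mathcal TY=-\log\int e^{-(c+PY)}d\mu$. By the Gibbs variational principle, $\mathcal TY^v\le Y^v$ for every admissible policy $v$, and

$$Y^\pi=c^{\pi^+}+\rho+P^{\pi^+}Y^\pi,\qquad\rho:=Y^\pi-\mathcal TY^\pi\ge0. \tag{11}$$

Iterating (11) gives $Y^{\pi^+}\le Y^\pi$.

Let $G=Y^\pi-Y^v\le m$, and let $\chi$ be as in (10). By the definition of $\pi^+$,

$$\int e^{PG}d\pi^+=e^{\mathcal TY^\pi-\mathcal TY^v}\ge e^{G-\rho}.$$

The function $\chi$ is convex and vanishes at zero, so Jensen's inequality applies to the sub-probability kernel $P$. It gives

$$P^{\pi^+}\chi(G)\ge\int\chi(PG)\,d\pi^+\ge\chi(G-\rho)\ge\chi(G)-\rho.$$

Together with (11), this shows that $\Psi=Y^\pi-\chi(G)$ satisfies $\Psi\ge c^{\pi^+}+P^{\pi^+}\Psi$. Moreover, $\Psi\ge0$, because $\chi(G)\le\max(G,0)\le Y^\pi$. Iteration yields $Y^{\pi^+}\le\Psi$. Hence $Y^{\pi^+}-Y^v\le G-\chi(G)\le\Phi(m)$. Step 3 is unchanged. $\square$

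In small noise problems $\kappa$ is of order $\varepsilon^2$, so an initial error of order one leads to the bound $O(\varepsilon^{-2})$ on the number of steps. We next show how to obtain a much better initial control. Consider

$$dX_s=(b(X_s)+\alpha_s)ds+\sqrt\nu\,dW_s,\qquad V^\nu(t,x)=\inf_\alpha E_{t,x}\Big[f(X_T)+\int_t^T\big(L(\alpha_s)+c(X_s)\big)ds\Big] \tag{12}$$

in $\mathbb R^N$, with $\nu\in(0,1]$. We assume that $b$, $f$ and $c\ge0$ belong to $C_b^\infty$, the space of bounded functions with bounded derivatives of all orders. We also assume that $L\ge0$ is smooth and $I\le\nabla^2L\le KI$.

Put $\hat\alpha(p)=\arg\min_a\{L(a)+a\cdot p\}$. Then $K^{-1}I\le-\nabla\hat\alpha\le I$. The cost $J=J^\nu[\alpha]$ of a feedback $\alpha\in C_b^\infty$ is the $C_b^\infty$ solution of

$$\partial_tJ+\tfrac\nu2\Delta J+(b+\alpha)\cdot\nabla J+L(\alpha)+c=0,\qquad J(T,\cdot)=f. \tag{13}$$

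One step of policy iteration replaces $\alpha$ by $\hat\alpha(\nabla J)$. Theorem 1 applies with $X=x+\sqrt\nu\,W$, $\ell(u)=L(\sqrt\nu\,u-b(X))+c(X)$ and $\kappa=\nu$. The normalized gap is $\|J-V^\nu\|_\infty/\nu$.

Given $\varepsilon\in(0,1]$, put $n=\lfloor\log_2\varepsilon^{-2}\rfloor$ and $\Lambda=1+\log\varepsilon^{-2}$. The *continuation method* starts from $\hat\alpha(0)$ and runs through the levels $\nu=2^n\varepsilon^2,2^{n-1}\varepsilon^2,\dots,\varepsilon^2$. It makes $k_*$ steps at each level and passes the resulting feedback to the next one.

**Theorem 3.** *Under these assumptions, there is $C_*$, independent of $\varepsilon$, with the following property. Let $k_*=\lceil C_*\Lambda\rceil$, and let $\alpha$ be the feedback obtained from the continuation method followed by $j$ further steps at the last level. Then*

$$\|J^{\varepsilon^2}[\alpha]-V^{\varepsilon^2}\|_\infty\le2\varepsilon^2\,2^{-2^j}.$$

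*The total number of linear equations (13) to be solved is $O(\Lambda^2)+j$.*

The proof uses the interior gradient estimate for parabolic equations. Let $w$ be a smooth solution of $\partial_tw+\frac\nu2\Delta w+\beta\cdot\nabla w=g$ on $D=[t,(t+r^2/\nu)\wedge T]\times B(x,r)$. Suppose that $|\beta|\le\nu/r$ on $D$, and that $w=0$ on the part of $D$ at time $T$. Then

$$|\nabla w(t,x)|\le C_N\Big(r^{-1}\sup_D|w|+r\nu^{-1}\sup_D|g|\Big). \tag{14}$$

To obtain this form, extend $w$ by zero beyond $T$, rescale to the unit cylinder, and use the interior $W^{2,1}_p$ estimate with $p>N+2$ ([22], Chapter VII).

**Proof of Theorem 3.** Constants $C$ do not depend on $\nu$, $\varepsilon$ or the number of steps. For a fixed control process, the first two derivatives of the cost in (12) with respect to $x$ are bounded uniformly in the control and in $\nu$. Hence

$$|\nabla V^\nu|\le C,\qquad\nabla^2V^\nu\le CI. \tag{15}$$

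By standard parabolic theory, $V^\nu$ is a $C_b^\infty$ solution of the Bellman equation, and $\hat\alpha(\nabla V^\nu)$ is optimal ([23], Chapter IV). The maximum principle for $\partial_tV^\nu$ gives $|\partial_tV^\nu|\le C$. The equation then gives $|\nu\Delta V^\nu|\le C$.

*Step 1: one level.* Suppose that level $\nu$ starts from $\hat\alpha(\nabla J_{-1})$, where $\|\nabla J_{-1}\|_\infty\le C_0$ and $m_0\le C_0\Lambda$. Let $\alpha_k=\hat\alpha(\nabla J_{k-1})$, $J_k=J^\nu[\alpha_k]$ and $g_k=\|\nabla J_k-\nabla V^\nu\|_\infty$. We claim that

$$m_k\le1\quad\text{and}\quad g_k\le\varepsilon\qquad\text{for all }k\ge C_1\Lambda, \tag{16}$$

where $C_1$ depends only on $C_0$ and the data.

The function $w=J_k-V^\nu$ vanishes at time $T$ and solves

$$\partial_tw+\tfrac\nu2\Delta w+(b+\alpha_k)\cdot\nabla w=-B(\alpha_k,\nabla V^\nu),$$

where $B(a,p)=L(a)+a\cdot p-\min_{a'}\{L(a')+a'\cdot p\}$. By (8),

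$$0\le B(\hat\alpha(p'),p)\le\tfrac12|p'-p|^2. \tag{17}$$

We have $|w|\le\nu m_k$ and $|b+\alpha_k|\le C(1+g_{k-1})$. If $m_k>0$, apply (14) with $r=\nu\min(1,\sqrt{m_k})/(C(1+g_{k-1}))$. This gives

$$g_k\le C(1+g_{k-1})(m_k+\sqrt{m_k}),$$

which is also true if $m_k=0$. Since $m_k\le C_0\Lambda$, induction yields $g_k\le(C\Lambda)^{k+2}\sqrt{m_k}$. For $k\ge2\lceil C_0\Lambda\rceil$, (6) gives $m_k\le2\cdot2^{-2^{k/2}}$. These two bounds prove (16).

*Step 2: passage to the next level.* Let $U=V^{2\nu}$ and $\alpha=\hat\alpha(\nabla J)$, where $J\in C_b^\infty$ and $\|\nabla J-\nabla U\|_\infty\le\sqrt\nu$. We claim that

$$J^\nu[\alpha]-V^\nu\le C\nu(1+\log\nu^{-1}). \tag{18}$$

For any feedback $\alpha'\in C_b^\infty$, Itô's formula at noise level $\nu$ gives

$$(J^\nu[\alpha']-U)(t,x)=E_{t,x}\int_t^T\Big(B(\alpha',\nabla U)-\frac\nu2\Delta U\Big)(s,X_s)\,ds.$$

Taking the optimal $\alpha'$ and using (15), we find $V^\nu\ge U-C\nu$. For $\alpha'=\alpha$, (17) gives $B\le\nu/2$. It remains to prove that, under the feedback $\alpha$,

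$$-E_{t,x}\int_t^T\Delta U(s,X_s)\,ds\le C(1+\log\nu^{-1}). \tag{19}$$

Times $s\le t+\nu$ contribute at most $C$, so we may assume $t+\nu<T$. Let $\mu_s$ be the smooth positive density of $X_s$, and let $S(s)=\int\mu_s\log\mu_s\,dx$. The drift is $\beta+\xi$, where $\beta=b+\hat\alpha(\nabla U)$ and $|\xi|\le\sqrt\nu$. The Fokker–Planck equation and Young's inequality give

$$S'=\int(\beta+\xi)\cdot\nabla\mu_s\,dx-\frac\nu2\int\frac{|\nabla\mu_s|^2}{\mu_s}dx\le\frac12-\int(\operatorname{div}\beta)\,\mu_s\,dx.$$

The matrix $A=-(\nabla\hat\alpha)(\nabla U)$ lies between $K^{-1}I$ and $I$, and $\nabla^2U-CI\le0$. Hence

$$-\operatorname{div}\beta=-\operatorname{div}b+\operatorname{tr}(A\nabla^2U)\le K^{-1}\Delta U+C.$$

Integration in time yields

$$-E_{t,x}\int_{t+\nu}^T\Delta U\,ds\le K\big(S(t+\nu)-S(T)\big)+C.$$

The drift is bounded by $C$. By Girsanov's theorem, the relative entropy of $\mu_{t+\nu}$ with respect to the normal law $\mathcal N(x,\nu^2I)$ is at most $C$. Thus $S(t+\nu)\le C+N\log\nu^{-1}$. Also $-S(T)\le C$, because $E|X_T-x|^2\le C$. This proves (19), and hence (18).

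*Step 3: induction over the levels.* At the first level $\nu>1/2$, so the assumptions of Step 1 hold with $J_{-1}=0$. Suppose that (16) holds at the end of level $2\nu$. Since $\varepsilon\le\sqrt\nu$, (15) and (18) give the assumptions of Step 1 at level $\nu$, with a constant $C_0$ that does not depend on the level. With $C_*=C_1+1$, the normalized gap at the end of the last level is therefore at most one. The conclusion follows from $m_{k+1}\le m_k^2/2$. $\square$

## 3. Examples

The following examples show how far the estimates of Section 2 can be improved.

### 3.1. A Stopping Problem for Which the Recursion Is Exact in the Limit

**Proposition 1.** *For every $m>0$, there is a family of MDPs with one state and two actions, and of initial policies, along which $m_k\to\Phi^k(m)$ for every $k\ge0$.*

**Proof of Proposition 1.** The actions are to stop and to continue. Let $c=0$ and $\kappa=1$, and let the reference policy stop with probability $\delta$. The optimal value is zero. A policy that stops with probability $p\in(0,1)$ has the value

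$$y=\log\frac p\delta+\frac{1-p}p\log\frac{1-p}{1-\delta}.$$

Its improvement stops with probability $p^+=\delta/(\delta+(1-\delta)e^{-y})$. If $\delta\to0$ and $p/\delta\to e^s$, then $y\to\Phi(s)$ and $p^+/\delta\to e^{\Phi(s)}$. Start from $p=\delta e^s$ with $s=\Phi^{-1}(m)$, and use induction. $\square$

### 3.2. An Exit Problem with Small Noise

Let $d=1$ and $X=\varepsilon W$, and let $\tau$ be the exit time of $X$ from $(-1,1)$. The controlled velocity is $a=\varepsilon u$. Take

$$F=0,\qquad\ell=\tfrac12\big(a+\tfrac12\operatorname{sgn}X\big)^2,\qquad\kappa=\varepsilon^2.$$

Bounded feedbacks are admissible, because the exit time has finite mean under each of them. The velocity $-\frac12\operatorname{sgn}X$ has zero cost, so $V=0$. We start from the velocity $\frac12\operatorname{sgn}X$.

**Proposition 2.** *We have $m_0\le\varepsilon^{-2}$ and $Y^k_0-V\ge1-(2k+1)\varepsilon^2$. In particular, $m_k\ge m_0-2k-1$.*

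Thus the leading term in (6) is optimal for diffusions up to a factor of two. The order $\varepsilon^{-2}$ is attained by a problem whose data do not depend on $\varepsilon$.

**Proof of Proposition 2.** The cost-to-go is $y_k(X_t)$, where $y_k$ is even and $y_k(1)=0$. Write $y_k'(x)=-p_k(x/\varepsilon^2)$ for $x\ge0$, and put $p_{-1}=1$. On $x>0$, the velocity at step $k+1$ is $p_k-\frac12$. Its evaluation equation becomes

$$p_{k+1}'=(1-2p_k)p_{k+1}+p_k^2,\qquad p_{k+1}(0)=0.$$

Hence $p_k\ge0$ and $p_0(s)=1-e^{-s}$, which gives $m_0\le\varepsilon^{-2}$.

The functions $q_k=1-p_k\le1$ satisfy $q_{k+1}'=(2q_k-1)q_{k+1}-q_k^2$. We claim that $q_k(s)\le e^{2k-s}$. This is true for $k=0$. If it is true for $k$, then for $s\ge2k$,

$$q_{k+1}(s)\le\exp\int_{2k}^s(2q_k-1)\,dr\le e^{2k+2-s}.$$

For $s<2k$ the same bound follows from $q_{k+1}\le1$. Therefore

$$y_k(0)=1-\varepsilon^2\int_0^{\varepsilon^{-2}}q_k\,ds\ge1-\varepsilon^2\int_0^\infty\min(1,e^{2k-s})\,ds=1-(2k+1)\varepsilon^2.\qquad\square$$

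### 3.3. Relative Entropy Control with a Digital Payoff

Let $\tau=T$, let $\ell(u)=|u|^2/(2\gamma)$ on $\mathbb R^d$, and let $u^0=0$. Take $F=1-\mathbf 1_A$, where $A\in\mathcal F_T$ is any event with $0<\mathbb P(A)<1$.

**Proposition 3.** *The sequence $(m_k)$ does not depend on $A$. For fixed $\eta\in(0,1]$,*

$$\min\{k:m_k\le\eta\}=(1+o(1))\frac\gamma{\log\gamma}\qquad\text{as }\gamma\to\infty.$$

*Moreover, $Y^k_0\ge1-(3\gamma)^k\,\mathbb P(A)$ for $\gamma\ge1$.*

**Proof of Proposition 3.** Let $h_t=\mathbb P(A\mid\mathcal F_t)$ and $dh_t=\varsigma_t\cdot dW_t$. Define $w_0(h)=\gamma h$ and

$$w_{k+1}''+2w_k'w_{k+1}'=(w_k')^2,\qquad w_{k+1}(0)=0,\quad w_{k+1}(1)=\gamma. \tag{20}$$

By Itô's formula and induction, $Y^k=1-w_k(h)/\gamma$ and $u^{k+1}=w_k'(h)\varsigma$. By the Gibbs variational principle, the optimal cost-to-go is $1-w_*(h)/\gamma$, where $w_*(h)=\log(1+(e^\gamma-1)h)$. The continuous martingale $h$ visits each point of $[0,1]$ with positive probability. Hence $m_k=\max_{[0,1]}(w_*-w_k)$, and Theorem 1 gives $w_k\le w_{k+1}\le w_*$.

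Let $\gamma\ge1$, $p_k=w_k'$ and $P_k=p_k(0)$. Comparing slopes at the endpoints gives

$$\gamma\le P_k\le P_{k+1}\le e^\gamma-1,\qquad p_k(1)\ge1-e^{-\gamma}.$$

By (20), $p_{k+1}'+p_{k+1}^2=(p_{k+1}-p_k)^2$. Thus every $e^{w_k}$ is convex.

Next, $p_k>0$ and $p_k'\le0$ for all $k$. Indeed, assume this for $k$ and put $y=2p_{k+1}-p_k$. Then $p_{k+1}'=-p_ky$ and $y'=-2p_ky-p_k'$, so

$$y(h)=(2P_{k+1}-P_k)e^{-2w_k(h)}+\int_0^h(-p_k'(s))\,e^{-2(w_k(h)-w_k(s))}ds>0. \tag{21}$$

This gives $p_{k+1}>0$ and $p_{k+1}'\le0$.

It follows that $\log(1+P_kh)\le w_k(h)\le P_kh$. Put $l_k=\log((e^\gamma-1)/P_k)$. Using the lower bound for all $h$ and the upper bound at $h=1/P_k$, we get

$$l_k-1\le m_k\le l_k. \tag{22}$$

We now integrate (21) and use $\int_0^1y\,dh=\gamma$. Keeping only the first term gives

$$\gamma\ge P_{k+1}\int_0^1e^{-2P_kh}dh\ge\frac{P_{k+1}}{3P_k}.$$

Hence $P_k\le\gamma(3\gamma)^k$. This proves the bound on $Y^k_0$ and, by (22), the lower bound on the number of steps.

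For the upper bound, convexity of $e^{w_k}$ gives $e^{w_k(h)-w_k(s)}\ge1+p_k(s)(h-s)$. Therefore $\int_s^1e^{-2(w_k(h)-w_k(s))}dh\le1/p_k(s)$, and (21) yields

$$\gamma\le\frac{2P_{k+1}}{P_k}-1+\log\frac{P_k}{p_k(1)}.$$

Since $p_k(1)\ge1-e^{-\gamma}$, this implies

$$l_{k+1}\le l_k-\log\frac{1+l_k}2.$$

We have $l_0\le\gamma$. As long as $l_k\ge\gamma/\log^2\gamma$, each step lowers $l_k$ by at least $(1-o(1))\log\gamma$. After that, (22) and (6) show that $O(\gamma/\log^2\gamma)$ further steps suffice. $\square$

### 3.4. A Smooth Terminal Cost with Small Noise

The last example belongs to the class of Theorem 3. In (12), take $N=T=1$, $b=c=0$, $L(a)=a^2/2$ and $\nu=\varepsilon^2$. This is the problem of [6] with $\gamma=\varepsilon^{-2}$. Fix $f\in C_b^\infty$ with $f=0$ on $(-\infty,3]$ and $f(4)=-10$. Let $J_k$ be the costs produced by policy iteration from $\alpha_0=0$, without continuation.

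**Proposition 4.** *There is $c_0>0$ such that, for all small $\varepsilon$,*

$$J_k(0,0)-V^{\varepsilon^2}(0,0)\ge1\qquad\text{for all }k\le c_0\,\varepsilon^{-2}/\log(1/\varepsilon).$$

**Proof of Proposition 4.** The constant control $\alpha=4$ shows that $\limsup_{\nu\to0}V^\nu(0,0)\le-2$. Also $\inf f\le J_k\le J_0\le\sup f$. For a constant $C_1\ge e$ to be chosen, put

$$\psi_k(t,x)=(C_1/\nu)^k\exp\big((x-1-2t)/\nu\big),\qquad D_k=\{\psi_k\le1\}.$$

We prove by induction that $|\alpha_k|\le\psi_k$ on $D_k$. This is clear for $k=0$. If it holds for $k$, then on $D_k$,

$$\big(\partial_t+\tfrac\nu2\partial_x^2+\alpha_k\partial_x\big)\psi_k\le-\frac{\psi_k}{2\nu}\le-\tfrac12\alpha_k^2.$$

At time $1$, the set $D_k$ is contained in $\{x\le3\}$, where $J_k=0$. On its lateral boundary, $\psi_k=1$. Since $\|f\|_\infty\ge1$, the maximum principle gives

$$|J_k|\le\|f\|_\infty\psi_k\quad\text{on }D_k. \tag{23}$$

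Let $(t,x)\in D_{k+1}$, so that $\psi_k(t,x)\le1/e$. On the cylinder in (14) with $r=\nu$, we have $\psi_k\le e\,\psi_k(t,x)\le1$. Thus (14) and (23) give

$$|\alpha_{k+1}(t,x)|=|\partial_xJ_k(t,x)|\le C\psi_k(t,x)/\nu,$$

where $C$ depends only on $\|f\|_\infty$. The choice $C_1=\max(C,e)$ completes the induction.

If $k\le1/(2\nu\log(C_1/\nu))$, then $\psi_k(0,0)\le e^{-1/(2\nu)}$. By (23), $J_k(0,0)$ tends to zero uniformly over these $k$, which proves the claim. $\square$

## 4. Conclusions

For drift control with a nonnegative strongly convex cost, and for MDPs with nonnegative costs and a relative entropy penalty, a finite uniform gap of policy iteration is dominated by Newton's iteration for $e^m=1$. In particular, repeating the control update behind the mean-variance expansion solves the relative entropy problem for every risk aversion and every bounded measurable payoff, with an explicit number of steps. In terms of the initial gap, the estimate is exact in the worst case for MDPs and optimal up to a factor of two for diffusions. For the smooth problems of Theorem 3, continuation in the noise replaces a worst-case count of nearly $\varepsilon^{-2}$ by $O(\log^2(1/\varepsilon))$.

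These results count policy evaluations and do not estimate the cost of each evaluation. They also do not cover control of the diffusion coefficient. For relative entropy control on Wiener space with $0\le F\le1$ and the zero initial control, we have located the worst-case number of steps only between $(1+o(1))\gamma/\log\gamma$ and $(1+o(1))\gamma$. Its exact order remains open.
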